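# The onset of Dirac's disaster in basis selection for Fourier log-density models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous positive density $f$ on the circle, taken with respect to the uniform law, is estimated by maximum likelihood with a trigonometric log-density of degree $K$. For every sample of $n$ distinct points and every $K<n$, we express the maximized log-likelihood through the leverages of a linear regression. The error is $O(n\log n)$ when the spacings are at least a power of $1/n$.

For random samples we find a phase transition at $K=n\min f$. The log-likelihood ratio is $O_P(K)$ when $K/n$ stays below $\min f$ by a fixed margin, and is of order $n^2$ when it stays above by a fixed margin. At the threshold its scale is $n^{6/5}$ if $f$ has a single quadratic minimum. For uniform data, the log-likelihood of the largest model divided by $n^{3/2}$ converges in law to $\pi$ times the area of a Brownian excursion.

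When $\log f$ has finite degree, these results determine which penalties $c_nK$ with $c_n=o(n)$ are weakly consistent in each of these cases. A search over all $K<n$ is weakly consistent exactly when $f$ is uniform and $c_n/\sqrt n\to\infty$.

JEL classification: C14

Keywords: non-parametric density estimation; exponential series; information criteria; phase transition; logarithmic potential.

## 1 Introduction

Let $X_1,\dots,X_n$ be a sample from a continuous positive density $f$, and suppose that $\log f$ is estimated by maximum likelihood in the span of finitely many basis functions. With few functions the problem is parametric. With too many, the fit degenerates into point masses at the observations, a failure known as Dirac's disaster. A selection criterion that ranges over many dimensions must withstand this failure. We therefore need to know at which dimension it begins and how much likelihood it produces.

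Dias and Garcia (2007) select the dimension by penalizing a proxy of the Kullback-Leibler distance, at a price $c_n=o(n)$ per basis function. They state weak consistency for $c_n\to\infty$ and strong consistency for $c_n/\sqrt n\to\infty$. Their arguments compare the true dimension with one fixed competitor at a time, so they do not control a growing list of models. They also leave open the case of infinite true dimension.

In other settings a bound on the list is unnecessary. Csiszár and Shields (2000) proved this for the BIC estimator of the order of a Markov chain, and Gassiat and van Handel (2013) proved it under bracketing entropy conditions. The theory of exponential series, however, restricts either the dimension or the size of the log-density:

- Barron and Sheu (1991) require $K^2/n\to0$ for the Fourier basis.
- The likelihood ratio asymptotics of Portnoy (1988) require $K^{3/2}/n\to0$.
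- Kallenberg and Ledwina (1995) study Schwarz's rule on slowly growing lists.
- Yang and Barron (1998) work with bounded log-densities.

Phase transitions at dimensions proportional to $n$ are known for logistic regression (Candès and Sur (2020)). We know of no published counterpart for log-density models.

This paper treats the Fourier basis over the whole range $K<n$ in which the estimate exists, with no constraint on the coefficients. The main tool is a deterministic formula for the height of the estimate at the observations. We show that the disaster begins at $K=n\min f$, which can be far below $n$. For $\log f$ of finite degree and $c_n=o(n)$, the consequences are as follows.

| Density | Largest degree searched | Weakly consistent if and only if |
|---|---|---|
| any | $\lfloor\alpha n\rfloor$, $\alpha<\min f$ | $c_n\to\infty$ |
| single quadratic minimum | $\lfloor n\min f\rfloor$ | $c_n/n^{1/5}\to\infty$ |
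| not uniform | $\lfloor\alpha n\rfloor$, $\min f<\alpha<1$, or $n-1$ | never |
| uniform | $n-1$ | $c_n/\sqrt n\to\infty$ |

The same threshold separates consistent from inconsistent density estimation when the true dimension is infinite. Our proofs use the factorization of nonnegative trigonometric polynomials and do not cover splines or wavelets.

Two ideas come from elsewhere. Polynomials that are bounded on a finite set can be exponentially large between its points (Coppersmith and Rivlin (1992); Adcock, Platte and Shadrin (2019)), and their growth is governed by a constrained equilibrium problem (Rakhmanov (1996); Dragnev and Saff (1997)). Also, Tucci and Whiting (2014) related polynomials with independent uniform zeros on the circle to the Brownian bridge.

Section 2 sets up the model and collects known facts. Section 3 describes the likelihood, Section 4 applies the description to selection, and Section 5 gives examples. All proofs are in the Appendix.

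## 2 Previous results

Let $\lambda$ be the uniform law on $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $|x|$ be the distance from $x$ to $0$. Densities, integrals and convolutions refer to $\lambda$. Throughout, $f$ is continuous and positive, and
$$a=\min f\in(0,1].$$
Let $\mathcal H_K$ be the space of real trigonometric polynomials of degree at most $K$. We say that $f$ has degree $K_0$ if $K_0$ is the least $K$ with $\log f\in\mathcal H_K$.

Put $z_i=e^{\mathrm iX_i}$ and assume these points are distinct. If $K<n$, no nonzero nonnegative element of $\mathcal H_K$ vanishes on the sample. By standard exponential family theory, there is then a unique maximum likelihood estimate $\hat f_K$ with $\log\hat f_K\in\mathcal H_K$, and
$$\int S\hat f_K=\frac1n\sum_iS(X_i),\qquad S\in\mathcal H_K.\tag{2.1}$$
If $K\ge n$, the functions $-t\prod_i|e^{\mathrm ix}-z_i|^2$, $t\to\infty$, make the likelihood unbounded.

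The proxy of Dias and Garcia and the log-likelihood ratio are
$$Z_n(K)=\frac1n\sum_i\log\hat f_K(X_i),\qquad \Lambda_n(K)=\sup_{S\in\mathcal H_K}\Big\{\sum_iS(X_i)-n\log\int e^Sf\Big\}.$$
Both are nonnegative and nondecreasing in $K$, and
$$|\Lambda_n(K)-nZ_n(K)|\le n\|\log f\|_\infty.\tag{2.2}$$
If $f$ has degree $K_0\le K$, then $\Lambda_n(K)=nZ_n(K)-\sum_i\log f(X_i)$. The following fixed-dimensional facts are classical; see Dias and Garcia (2007).

**Proposition 2.1** *Let $f$ have degree $K_0$. For $K<K_0$, $Z_n(K_0)-Z_n(K)$ converges almost surely to the Kullback-Leibler distance from $f$ to model $K$, which is positive. Moreover, $2n(Z_n(K_0+1)-Z_n(K_0))$ converges in law to $\chi^2_2$.*

We also need the constrained equilibrium problem of Rakhmanov (1996). Let
$$k(x)=\log|1-e^{\mathrm ix}|=-\sum_{m\ge1}\frac{\cos mx}{m}.$$

**Lemma 2.1** *For $\alpha\in[0,1]$ there is a unique $\sigma_\alpha$ with $0\le\sigma_\alpha\le f$ and $\int\sigma_\alpha=\alpha$ such that*
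$$u_\alpha=k*\sigma_\alpha-\min(k*\sigma_\alpha)$$
*vanishes almost everywhere on $\{\sigma_\alpha<f\}$. The map $\alpha\mapsto u_\alpha$ is continuous into $C(\mathbb T)$. The function $\Phi(\alpha)=\int u_\alpha f$ is zero for $\alpha\le a$ and positive for $\alpha>a$.*

A short proof is included in the Appendix for completeness.

## 3 Main results

Consider least squares regression on the $K$ columns $(z_i^m)_{i\le n}$, $0\le m<K$. Let $p_{ii}$ be the diagonal entries of its projection matrix, that is, the leverages. Put
$$b_i=b_i(K)=-\tfrac12\log(1-p_{ii}).$$
The first theorem involves no probability.

**Theorem 3.1** *Let $n\ge2$ and $0\le K<n$. Suppose $|z_i-z_j|\ge\delta$ for $i\ne j$, where $0<\delta\le1/n$. There is an absolute constant $C$ such that $\log\hat f_K(X_i)\le b_i+C\log(1/\delta)$ for every $i$, and*
$$\sum_i\big|\log\hat f_K(X_i)-b_i\big|\le Cn\log(1/\delta).$$
*In particular,*
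$$nZ_n(K)=-\frac12\sum_i\log(1-p_{ii})+O\big(n\log(1/\delta)\big).$$

From now on the sample is independent with density $f$. We say that $f$ has a *single quadratic minimum* if there are $x_0$ and $c,C>0$ with
$$c|x-x_0|^2\le f(x)-a\le C|x-x_0|^2\quad\text{for all }x.$$

**Theorem 3.2**

*(i) If $0<\alpha<a$, then $\Lambda_n^*=\max_{1\le K\le\alpha n}\Lambda_n(K)/K$ is bounded in $L^q$ for every $q<\infty$. Moreover, $\Lambda_n^*=o((\log n)^\gamma)$ almost surely for every $\gamma>0$.*

*(ii) If $f$ has a single quadratic minimum and $K=\lfloor an\rfloor$, then $\Lambda_n(K)=O_P(n^{6/5})$, and*
$$\liminf_n\mathbb P\big(\Lambda_n(K)>tn^{6/5}\big)>0\quad\text{for every }t.$$

*(iii) Almost surely,*
$$\max_{K<n}\max_i\Big|\frac{b_i(K)}n-u_{K/n}(X_i)\Big|\to0,\qquad\max_{K<n}\Big|\frac{\Lambda_n(K)}{n^2}-\Phi(K/n)\Big|\to0.$$

Thus, for $K\sim\alpha n$ with $\alpha>a$, the estimate has peaks of height $e^{nu_\alpha(X_i)+o(n)}$ at all but $o(n)$ of the observations in $\{u_\alpha>0\}$.

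For the uniform density the threshold is at the end of the range. Let $\mathcal A$ be the area under a standard Brownian excursion. Its law is continuous and has unbounded support (Janson (2007)).

**Theorem 3.3** *If $f\equiv1$, then $Z_n(n-1)/\sqrt n$ converges in law to $\pi\mathcal A$, and*
$$\limsup_n\frac{Z_n(n-1)}{\sqrt{n\log\log n}}=\frac{\pi}{\sqrt6}\quad\text{almost surely.}$$

## 4 Consistency and rates of convergence

Fix $\alpha\in(0,1]$ and $c_n>0$. Let $\hat K$ be the smallest maximizer of
$$nZ_n(K)-c_nK,\qquad0\le K\le\min(\alpha n,\,n-1).$$
The choice $\alpha=1$ is the unrestricted search. Model $K$ has $2K$ parameters, so BIC corresponds to $c_n=\log n$. Weak consistency means $\mathbb P(\hat K=K_0)\to1$, and strong consistency means $\hat K\to K_0$ almost surely.

**Theorem 4.1** *Let $f$ have degree $K_0$ and let $c_n=o(n)$.*

*(i) If $\alpha<a$, then $\hat K$ is weakly consistent if and only if $c_n\to\infty$, and $\mathbb P(\hat K>K_0)=O(c_n^{-q})$ for every $q>0$. It is strongly consistent if $c_n\ge(\log n)^\gamma$ for some $\gamma>0$.*

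*(ii) If $\alpha=a$ and $f$ has a single quadratic minimum, then $\hat K$ is weakly consistent if and only if $c_n/n^{1/5}\to\infty$.*

*(iii) If $\alpha>a$, then $\liminf\hat K/n>a$ almost surely. This part does not require finite degree.*

**Theorem 4.2** *Let $f\equiv1$ and $\alpha=1$. If $c_n/\sqrt n\to c\in(0,\infty)$, then*
$$\mathbb P(\hat K=0)\to\mathbb P(\mathcal A\le c/\pi).$$
*The estimator is weakly consistent if and only if $c_n/\sqrt n\to\infty$. It is strongly consistent if $\liminf c_n/\sqrt{n\log\log n}>\pi/\sqrt6$, and it is not if the upper limit of this ratio is less than $\pi/\sqrt6$.*

**Remark:** Dias and Garcia present $\sqrt n$ as the boundary between weak and strong consistency. By Theorem 4.1(i), it is no such boundary below the threshold, where BIC is strongly consistent. By Theorem 4.2, it is the exact boundary for weak consistency of the unrestricted search with uniform data.

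An unrestricted search can be repaired by a superlinear penalty.

**Theorem 4.3** *Let $w(0)=0$ and $w(1)>0$, with $w(K)/K$ nondecreasing. The smallest maximizer of $nZ_n(K)-c_nw(K)$ over $K<n$ is weakly consistent for every $f$ of finite degree if and only if*
$$c_n\to\infty,\qquad c_n/n\to0,\qquad c_nw(\lfloor\beta n\rfloor)/n^2\to\infty\ \text{ for every }\beta\in(0,1).$$

So $K^2\log n$ works, while no penalty of the form $c_nK$ does.

Finally, we drop the assumption of finite degree. Put $e_K=\inf_{S\in\mathcal H_K}\|\log f-S\|_\infty$.

**Theorem 4.4** *Let $c_n\to\infty$ and $c_n=o(n)$. If $\alpha<a$, then with probability tending to one,*
$$\int\Big(\sqrt{\hat f_{\hat K}}-\sqrt f\Big)^2\le C_f\min_{1\le K\le\alpha n}\Big(e_K^2+\frac{c_nK}n\Big),$$
*and the right side tends to zero. If $\alpha>a$, then $\liminf\int|\hat f_{\hat K}-f|>0$ almost surely.*

## 5 Examples

The von Mises density $f(x)=e^{\kappa\cos x}/I_0(\kappa)$, $\kappa>0$, has degree one and a single quadratic minimum. Its threshold $a=e^{-\kappa}/I_0(\kappa)$ is about $0.29$, $0.059$ and $0.010$ for $\kappa=1,2,3$. For $\kappa=3$, BIC is therefore inconsistent when degrees up to two per cent of $n$ are searched.

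With $\rho_m=I_m(\kappa)/I_0(\kappa)$ we have $k*f=-\sum_m\rho_m\cos(mx)/m$. Since $\sigma_1=f$, Theorem 3.2(iii) gives
$$\frac{Z_n(n-1)}n\to\sum_{m\ge1}\frac{\rho_m(1-\rho_m)}m\quad\text{almost surely.}$$

For uniform data, the limit $\pi\mathcal A$ has mean $\pi\sqrt{\pi/8}\approx1.97$. The largest model thus gains roughly $2n^{3/2}$ in log-likelihood, while BIC charges it about $n\log n$. These statements are asymptotic; no simulations were run.

## Appendix: Proofs

We write $L=\log(1/\delta)$, and $N$ for the counting measure of the sample. A function $g$ is identified with the measure $g\lambda$. Constants in Theorem 3.1 and Lemma A.1 are absolute. Elsewhere they may depend on $f$, $\alpha$ and a moment order $q$, but not on $n$ or $K$. For a random sample we take $\delta=n^{-4}$ unless stated otherwise. This choice fails with probability $O(n^{-2})$, hence almost surely only finitely often.

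**Proof of Lemma 2.1.** Existence is clear for $\alpha=0,1$. Otherwise maximize the weakly continuous functional
$$\int(k*\sigma)\sigma=-\sum_{m\ge1}|\hat\sigma(m)|^2/m$$
over the weakly compact set of admissible $\sigma$. The potential $U=k*\sigma$ of a maximizer is continuous. The first order condition gives a constant $c$ such that $\sigma=f$ on $\{U>c\}$ and $\sigma=0$ on $\{U<c\}$, almost everywhere. Since $k$ is concave on $(0,2\pi)$, $U$ would be concave on each component of $\{U<c\}$ and equal to $c$ at its ends. So this set is empty, and $c=\min U$ because $\alpha<1$.

If $\sigma,\sigma'$ both have the stated property, then
$$\int\big(k*(\sigma-\sigma')\big)(\sigma-\sigma')=\int u(f-\sigma')+\int u'(f-\sigma)\ge0,$$
which forces $\sigma=\sigma'$. Weak convergence of bounded densities implies uniform convergence of their potentials and preserves the condition $\int u(f-\sigma)=0$. Uniqueness therefore gives continuity.

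For $\alpha\le a$, $\sigma_\alpha$ is constant. For $\alpha>a$ it cannot be constant, so $u_\alpha\not\equiv0$. ∎

**Proof of Theorem 3.1.** The case $K=0$ is trivial. Call a complex polynomial $P$ *admissible* if $\deg P\le K$ and $|P(z_j)|\le1$ for all $j$. Let $B_i$ be the larger of $1$ and the supremum of $|P'(z_i)|$ over admissible $P$. By the definition of leverage,
$$e^{2b_i}=1+\max_{\deg R<K}\frac{|R(z_i)|^2}{\sum_{j\ne i}|R(z_j)|^2}.$$
The substitutions $R=(P-P(z_i))/(z-z_i)$ and $P=(z-z_i)R/2$ show that
$$b_i=\log B_i+O(L).\tag{A.1}$$

(a) *Interpolation nodes.* Choose a set $E$ of $K+1$ indices that maximizes the modulus of the Vandermonde determinant. Put
$$Q(z)=\prod_{j\in E}(z-z_j),\qquad\ell_j(z)=\frac{Q(z)}{(z-z_j)Q'(z_j)}.$$
Exchanging $z_j$ for $z_i$ multiplies that modulus by $|\ell_j(z_i)|$, so every $\ell_j$ is admissible.

Let $*\in E$ minimize $|Q'(z_j)|$. Set $D_j=|Q'(z_j)/Q'(z_*)|$ for $j\in E$, and $D_j=1$ otherwise. Then $1\le D_j\le(2/\delta)^n$.

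On the disc $|z-z_i|\le\delta^2$, a product of distinct factors $|z-z_j|$, $j\ne i$, is within a factor $e^2$ of its value at $z_i$. On this disc, therefore, $|\ell_j|\le e^2$ if $i\notin E$ or $i=j$, and $|\ell_j|\le e^2\delta D_i$ otherwise. Lagrange interpolation and Cauchy's estimate give, for admissible $P$,
$$|P'(z)|\le\delta^{-C}D_i\qquad\text{for }|z-z_i|\le\delta^2/2.\tag{A.2}$$
Conversely, $|\ell_*'(z_i)|\ge D_i/2$ for $i\in E\setminus\{*\}$. Hence
$$b_i=\log D_i+O(L).\tag{A.3}$$

(b) *Upper bound.* Let $S=\log\hat f_K$ and $T=\max S\ge0$. By the Fejér-Riesz theorem, $T-S(x)=|P(e^{\mathrm ix})|^2$ with $\deg P\le K$. Since $\sum_iS(X_i)\ge0$, we have $\sum_i|P(z_i)|^2\le nT$.

Interpolation and Bernstein's inequality now give $\|S'\|_\infty\le e^{CnL}T$. Integrating $e^S$ near its maximum yields $1\ge e^{T-CnL}/(1+T)$, so $T\le CnL$. Thus $\delta^CP$ is admissible.

By (A.2), $|S(x)-S(X_i)|\le1$ whenever $|x-X_i|\le\delta^{C'}/D_i$, for a large enough $C'$. As $\int e^S=1$,
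$$S(X_i)\le\log D_i+CL.\tag{A.4}$$

(c) *Lower bound.* Let $A=\{j:D_j>\delta^{-20}\}\subset E\setminus\{*\}$, and define $S_1\in\mathcal H_K$ by
$$S_1=\sum_{j\in A}(\log D_j)|\ell_j|^2-2|\ell_*|^2.$$
It equals $\log D_j$ at $X_j$ for $j\in A$, and it is at least $-2$ at the other observations. We have $\log D_j\le\delta^{-2}$ and
$$|\ell_j(z)|=|\ell_*(z)|\frac{|z-z_*|}{D_j|z-z_j|}.$$
So, at any point $z$ of the circle, the terms with $|z-z_j|\ge\delta^{10}$ add up to at most $|\ell_*(z)|^2$. In particular, $S_1\le0$ outside the disjoint arcs $|z-z_j|<\delta^{10}$, $j\in A$.

On the $j$th arc, $|\ell_j|^2\le1+4\delta^8$ and $|\ell_*|\ge cD_j|z-z_j|$. Hence
$$S_1\le\log D_j+1-c^2D_j^2|z-z_j|^2$$
there. Each arc contributes at most $C$ to $\int e^{S_1}$, so this integral is at most $Cn$. It follows that $nZ_n(K)\ge\sum_i\log D_i-CnL$.

The nonnegative differences between the two sides of (A.4) therefore have sum $O(nL)$. Together with (A.3), this proves the theorem. ∎

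The next lemma reduces the estimation of $b_i$ to a choice of weights.

**Lemma A.1** *In the setting of Theorem 3.1, let $\omega_j\in[0,1]$ and $v(x)=\sum_{j:X_j\ne x}\omega_jk(x-X_j)$.*

*(a) If $\sum\omega_j\ge K+1$, then $b_i\le v(X_i)-\min_jv(X_j)+CL$.*

*(b) If $\sum\omega_j\le K$ and $v^*=\max_{j:\omega_j<1}v(X_j)$, then $b_i\ge v(X_i)-v^*-CL$. Moreover, some admissible $P$ satisfies $\log|P(e^{\mathrm ix})|\ge v(x)-v^*-CL$ whenever $\min_j|e^{\mathrm ix}-z_j|\ge\delta$.*

*Proof.* Order the points around the circle. Let $E$ consist of the indices at which the integer part of the cumulative weight increases. Then $E$ has $\lfloor\sum\omega_j\rfloor$ elements and contains every $j$ with $\omega_j=1$. On every arc, its count differs from the total weight by at most 2.

The kernel $\max(k,\log\delta)$ has supremum norm and total variation $O(L)$. Summation by parts therefore gives
$$\sum_{j\in E,\,X_j\ne x}k(x-X_j)=v(x)+O(L)$$
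at the observations and at the points $x$ described in (b).

Let $Q=\prod_{j\in E}(z-z_j)$. The Lagrange polynomials of $E$ satisfy $|\ell_j'(z_i)|\le\delta^{-C}e^{v(X_i)-v(X_j)}$, so (a) follows from interpolation and (A.1). For (b), use $P=Q/\max_j|Q(z_j)|$ in (A.1) when $i\in E$. When $i\notin E$, the bound is trivial because $v(X_i)\le v^*$. ∎

We shall use the smoothed kernels
$$k_t(x)=\tfrac12\log\big(4\sin^2(x/2)+4\sinh^2(t/2)\big)=(k*\Pi_t)(x)+t/2,\qquad0<t\le2.$$
Here $\Pi_t(x)=\sum_me^{-t|m|+\mathrm imx}\asymp t/(t^2+|x|^2)$ is the Poisson kernel. They satisfy
$$0\le k_t(x)-k(x)\le\log(1+Ct^2/|x|^2),\qquad|k_t'(x)|\le C/(t+|x|).$$

**Lemma A.2** *Let $Y_1,\dots,Y_m$ be independent with a common bounded density. Let $h\ge1/m$, and let $\theta,t$ be functions with $|\theta|\le1$ and $h\le t\le2$. Let $W(x)$ be $\sum_i\theta(Y_i)k_{t(Y_i)}(x-Y_i)$ minus its mean. Then the oscillation of $W$ on an arc of length $s$ has $L^q$ norm at most $C_q\sqrt{ms}$.*

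*Proof.* If $|x-x'|=s$, the increment of a summand is at most
$$C\log\Big(1+\frac{s}{h+\operatorname{dist}(Y_i,\{x,x'\})}\Big).$$
For $q\ge2$, its $q$th moment is $O(s)$ when $s\ge h$ and $O(h(s/h)^q)$ when $s<h$. In both cases Rosenthal's inequality gives $\|W(x)-W(x')\|_q\le C_q\sqrt{ms}$. Apply Kolmogorov's chaining bound with $q>2$. ∎

**Proof of Theorem 3.2(i).** The error in Theorem 3.1 is too large for this part, so we localize its proof. The sample is smoothed where it is regular, and the peaks of the fit are bounded elsewhere.

Fix $\varepsilon\in(0,1/10)$ with $(1+3\varepsilon)\alpha<a$. By monotonicity we may assume that $K$ exceeds a large constant. Put $\rho=n/K$ and $\varphi=nf$. Divide $\mathbb T$ into $K$ equal cells $I_j$ with centres $x_j$. Let $|j-l|$ denote cyclic distance, and let $\Omega_j$ be the complex $1/K$-neighbourhood of $I_j$. Call a family of random variables *tame* if it is bounded in every $L^q$, uniformly in $n$, $K$ and $j$.

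We need a localizing polynomial, obtained by the construction of Ingham (1934). Let
$$\psi(x)=\prod_{m\ge1}\frac{\sin s_mx}{s_mx},\qquad s_m\propto m^{-21/20},\quad\sum_ms_m=1.$$
This is the characteristic function of a law on $[-1,1]$, and $|\psi(x+\mathrm iy)|\le Ce^{|y|-|x|^{0.95}}$. Periodize $\psi(\varepsilon Kx)$ and normalize the result to equal 1 at the origin. We obtain an even $J\in\mathcal H_{\lfloor\varepsilon K\rfloor}$ with
$$|J(\zeta)|\ge\tfrac12\quad(|\zeta|\le5/K),\qquad|J(x+\mathrm iy)|\le Ce^{-(K|x|)^{0.9}}\quad(|y|\le1/K).$$
Let $V$ be $J$ times the Dirichlet kernel of degree $2K$. Then $V*S=S$ for $S\in\mathcal H_K$, and $|V|+|V'|/K\le CKe^{-(K|x|)^{0.9}}$.

(a) *A local sampling inequality.* We claim that there are tame $\beta_j\ge1$ such that, outside an event of probability $O(e^{-cn})$, every polynomial $P$ of degree at most $K$ satisfies
$$\sup_{\zeta\in\Omega_j}|P(e^{\mathrm i\zeta})|\le e^{\beta_j}\max_l\max_{X_i\in I_l}\frac{|P(z_i)|}{1+|j-l|}.\tag{A.5}$$

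Since $f\ge a$, each observation can be generated as a uniform draw with probability $a$. So, outside an event of probability $O(e^{-cn})$, the sample contains the first $m=\lfloor(1+2\varepsilon)K\rfloor+1$ terms $Y_i$ of an independent uniform sequence. With $h=1/K$, put $W(x)=\sum_ik_h(x-Y_i)$, whose mean is constant. Also put
$$\gamma_l=\#\{i:Y_i\in I_l\}+\max_{Y_i\in I_l}\sum_{i'\ne i}(k_h-k)(Y_i-Y_{i'}).$$
Since $\int(k_h-k)^q=O(h)$ for $q\ge1$, conditioning on $Y_i$ shows that $\gamma_l$ is tame. Let $O_{jl}$ be the oscillation of $W$ on a shortest arc containing $I_l$ and $\Omega_j\cap\mathbb T$. By Lemma A.2, and by summing $q$th moments over $l$ for $q>6$,
$$R_j=\max_l\frac{O_{jl}+\gamma_l}{(1+|j-l|)^{2/3}}$$
is tame.

For $|y|\le h$ we have $\log|e^{\mathrm i(x+\mathrm iy)}-e^{\mathrm iY}|\le k_h(x-Y)+h/2$. So the Lagrange polynomial of a node $Y_i\in I_l$ satisfies, for $\zeta\in\Omega_j$,
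$$\log|\ell_i(e^{\mathrm i\zeta})|\le W(\operatorname{Re}\zeta)-W(Y_i)+\gamma_l+1.$$
Interpolate $P(e^{\mathrm i\zeta})J(\zeta-x_j)e^{\mathrm i\lfloor\varepsilon K\rfloor\zeta}$, which is a polynomial in $e^{\mathrm i\zeta}$ of degree less than $m$. A cell at distance $r$ from $I_j$ contributes at most $C\exp(2R_j(1+r)^{2/3}-r^{0.9})$ times the largest value of $|P|$ at its nodes. This gives (A.5) with $\beta_j=C(1+R_j)^4$.

(b) *Heights of the peaks.* Let $S\in\mathcal H_K$ satisfy $\int e^Sf=1$. Put
$$H_j=\max_{I_j}S^+,\qquad G_j=\sum_{X_i\in I_j}S^-(X_i),\qquad A_j=1+\sum_l\frac{H_l+G_l}{(1+|j-l|)^2}.$$
The trigonometric polynomial
$$T(x)=\frac{\pi^2}4\sum_lH_l\Big(\frac{\sin(K(x-x_l)/2)}{K\sin((x-x_l)/2)}\Big)^2$$
majorizes $S$ and is bounded by $CA_j$ on $\Omega_j$. Write $T-S=|P|^2$. For $X_i\in I_l$ we have
$$|P(z_i)|^2\le CA_l\le C(1+|j-l|)^2A_j.$$
By (A.5) and analytic continuation of the factorization,
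$$\sup_{\Omega_j}|S|\le M_j:=Ce^{2\beta_j}A_j.$$

Hence $|S'|\le KM_j$ on $I_j$. If $H_j>0$, this gives $m_j:=K\int_{I_j}e^S\ge ce^{H_j}/M_j$. Note also that $\sum_jm_j\le K/a$. Put $E_j=A_j+m_j$ and enlarge $\beta_j$ by a constant. Then
$$H_j\le3\beta_j+2\log E_j,\qquad\sum_jE_j\le C_0\sum_j(\beta_j+G_j).\tag{A.6}$$
For the second inequality, insert the first into $\sum E_j\le C\sum(1+H_j+G_j)$ and absorb the logarithms into the left side.

(c) *Smoothing.* Put
$$\Delta_j=\sup_{\text{arcs }I\subset I_j}|(N-\varphi)(I)|,\qquad\Xi_j=\sum_le^{-\sqrt{|j-l|}}\Delta_l.$$
The variables $N(I_j)/\rho$, $\Delta_j/\sqrt\rho$ and $\Xi_j/\sqrt\rho$ are tame. This follows from binomial moment bounds and the Dvoretzky-Kiefer-Wolfowitz inequality given $N(I_j)$.

Suppose that $\chi$ takes the value $\chi_j>0$ on $I_j$, with $\chi_l\le e^{\sqrt{|j-l|}}\chi_j$ for all $j,l$. Let $g=\chi\varphi+V*(\chi(N-\varphi))$. Then
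$$\int Sg=\sum_i\chi(X_i)S(X_i),\qquad|g-\chi\varphi|\le C_1K\chi_j\Xi_j\ \text{ on }I_j,\tag{A.7}$$
where the bound comes from integrating by parts on each cell. Call $j$ *bad* if $C_1\Xi_j>a\rho$, and *good* otherwise. On good cells $g\ge0$.

We choose $\chi$ to be small near bad cells. Let $\eta=1/(2\rho^2)$ and $\theta=\eta/(3C_0)$. With a large constant $C_2$, set
$$d_l=2\beta_l+\log\frac{C_2(\rho+\Xi_l)}\theta,\qquad\chi_j=(1-\eta)\exp\Big(-\max_{l\text{ bad}}\big(d_l-\sqrt{|j-l|}\big)^+\Big),$$
where an empty maximum is zero. The set $\mathcal C=\{j:\chi_j<1-\eta\}$ contains the bad cells. A cell is bad with probability $O(\rho^{-p})$ for every $p$, and $d_l/\log(2\rho)$ is tame. A union bound over $l$ and the Cauchy-Schwarz inequality give
$$\mathbb P(j\in\mathcal C)=O(\rho^{-p})\quad\text{for every }p.\tag{A.8}$$

Now split $\sum_iS(X_i)=\int Sg+\sum_i(1-\chi(X_i))S(X_i)$ into three parts.

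- On good cells, use $s(1+y)\le e^s-1+y^2$, valid for $y\ge-1$. Since $\int e^S\varphi=n$, (A.7) gives
$$\int_{\rm good}Sg\le\eta n+C\rho|\mathcal C|+C\Theta,\qquad\Theta=\sum_j\Delta_j^2/\rho.$$
- On a bad cell, the choice of $d_j$ gives $\int_{I_j}|Sg|\le CM_j\chi_j(\rho+\Xi_j)\le\theta E_j$.
- With $y_j=(1-\chi_j)N(I_j)$, the remaining sum is at most $\sum y_jH_j-\eta\sum G_j$. We bound $H_j$ by (A.6) and use $y\log E\le\theta E+y\log^+(y/\theta)$.

The terms in $E_j$ total at most $3\theta\sum E_j\le\eta\sum(\beta_j+G_j)$, so the $G_j$ cancel. What remains does not depend on $S$:
$$\Lambda_n(K)\le C\Theta+\eta n+C\rho|\mathcal C|+\sum_j\big(\eta\beta_j+3y_j\beta_j+2y_j\log^+(y_j/\theta)\big).$$
Here $y_j\le(\eta+1_{j\in\mathcal C})N(I_j)$. By (A.8) and Hölder's inequality, the terms after $C\Theta$ have $L^q$ norm $O(K/\sqrt\rho)$.

(d) *Conclusion.* We have $\mathbb E\Theta=O(K)$. Resampling one observation changes at most two of the $\Delta_j$, each by at most 1. It therefore changes $\Theta$ by $O(\rho^{-1/2})$ in $L^q$, and Burkholder's inequality gives $\|\Theta-\mathbb E\Theta\|_q=O(\sqrt K)$.

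The exceptional event in (a) is negligible. Indeed, Theorem 3.1 and (A.3) give $\Lambda_n(K)\le Cn^2L$ always, and $\|L\|_q=O(\log n)$ for the largest permitted $\delta$. Thus
$$\big\|(\Lambda_n(K)/K-C)^+\big\|_q\le C_q\big(K^{-1/2}+(K/n)^{1/2}\big).$$
Sum this over the powers of two below $\alpha n$ and over $K=\lfloor\alpha n\rfloor$. Monotonicity in $K$ then proves the moment bound.

For the almost sure bound, take $\alpha<\alpha'<a$. The sequence
$$\max_{1\le K\le\alpha'm}\frac{\Lambda_n(K)}{nK},\qquad n\ge m,$$
is a fixed convex function of the empirical measure, and hence a reverse submartingale. Doob's inequality gives
$$\mathbb P\Big(\max_{m\le n\le\alpha'm/\alpha}\Lambda_n^*>(\log m)^{\gamma/2}\Big)=O\big((\log m)^{-q\gamma/2}\big).$$
Take $q$ large and apply the Borel-Cantelli lemma along a geometric sequence of $m$ with ratio less than $\alpha'/\alpha$. ∎

**Proof of Theorem 3.2(ii).** By (2.2) and Theorem 3.1, it suffices to study $\sum_ib_i$. Place the minimum of $f$ at $0$ and put
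$$\tau=n^{-1/5},\qquad\langle x\rangle=1+|x|/\tau,\qquad t(x)=\tau\langle x\rangle^{-3},\qquad h=1/n.$$

(a) *Two noise fields.* In this step $f$ may be any density between two fixed positive constants. Let $\theta$ be either $1$ or the indicator of $I=[-\tau,\tau]$. Let $\Gamma(x)$ and $\Psi(x)$ be the centred versions of
$$\sum_i\theta(X_i)\Pi_{t(X_i)}(x-X_i)\qquad\text{and}\qquad\sum_i\theta(X_i)(k_h-k_{h+t(X_i)})(x-X_i).$$
The signed measure $\xi=\theta(N-nf)-\Gamma$ has mass zero, and $k_h*\xi-\Psi$ is constant in $x$. We claim that
$$|\Psi(x)|\le Rn^{2/5}\langle x\rangle^{-5/4},\qquad|\Gamma(x)|\le Rn^{3/5}\langle x\rangle^{7/4}\quad\text{for all }x,\tag{A.9}$$
where $\mathbb ER$ is bounded in terms of $\max f$ alone.

Consider the contribution of an observation $y$ to $\Psi(x)$, $t(x)\Gamma(x)$ or $t(x)^2\Gamma'(x)$. If $|x-y|\le\tau\langle x\rangle/2$, then $t(y)\asymp t(x)$ and the contribution is at most $C\log(1+t(x)^2/|x-y|^2)$ in modulus. Otherwise it is at most $C\langle x\rangle^{-2}\langle y\rangle^{-3}$. Its $q$th moment is therefore $O(t(x))$ for $q\ge2$. Since $nt(x)\ge1$ for large $n$, Rosenthal's inequality bounds the $L^q$ norms of the three sums by $C\sqrt{nt(x)}$.

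The same bound holds for the suprema of $|\Psi|$ and $t(x)|\Gamma|$ over an arc of length $t(x)$ at $x$. For $\Psi$ use Lemma A.2, and for $\Gamma$ integrate the derivative. The region $m\le\langle x\rangle<m+1$ is covered by $O(m^3)$ such arcs. Since $\sum_mm^{3-q/4}<\infty$ for $q>16$, (A.9) follows.

Divide the circle into blocks of length comparable to $(\log n)^2/n$. With probability tending to one, every block contains $1+o(1)$ times its expected number of observations, and $\delta=n^{-4}$ is permitted. We work on this event, where
$$\max_i\sum_{j\ne i}(k_h-k)(X_i-X_j)=O(\log^3n).\tag{A.10}$$

For a smooth function $v$, put $\zeta_v(x)=-2\sum_m|m|\hat v(m)e^{\mathrm imx}$. It has mass zero, and $k_h*\zeta_v-\Pi_h*v$ is constant.

(b) *Upper bound.* Take $\theta=1$ and suppose $R\le R_0$. For a large constant $M$, put $s_0=M\tau$ and
$$v_0(x)=n^{3/5}M^{15/8}s_0^{9/4}\int_{s_0}^1\Pi_s(x)s^{-5/4}\,ds\asymp n^{2/5}M^{23/8}(1+|x|/s_0)^{-5/4}.$$
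The Fourier coefficients of $v_0$ are positive. So $\zeta=\zeta_{v_0}$ satisfies
$$-\zeta(0)=\|\zeta\|_\infty\asymp n^{3/5}M^{15/8},\qquad\|\zeta'\|_\infty\le C\|\zeta\|_\infty/s_0.$$
Consider the signed measure of mass $K+1$ given by
$$\nu=K+1+\zeta+\xi=N-\mu,\qquad\mu=nf-K-1+\Gamma-\zeta.$$

If $M$ is large in terms of $R_0$, then $\mu\ge0$. Indeed, for $|x|\le cs_0$ we have $-\zeta\ge|\Gamma|+1$. Elsewhere, $nf-K\ge cn^{3/5}(|x|/\tau)^2$ dominates $|\Gamma|+|\zeta|+1$. Also $\mu\le nf-an/2$ for large $n$, because $\Gamma$ and $\zeta$ are $O(n^{19/20})$.

We may therefore give each observation in a block $B$ the weight $\omega_i=1-\mu(B)/N(B)\in[0,1]$. These weights have the same mass as $\nu$ on each block. By summation by parts and (A.10), the function $v$ of Lemma A.1 satisfies
$$v(X_i)=k_h*\nu(X_i)+O(\log^3n)=\text{const}+(\Psi+\Pi_h*v_0)(X_i)+O(\log^3n).$$
For large $M$, (A.9) gives $0\le\Psi+\Pi_h*v_0\le Cv_0$. Lemma A.1(a) now yields
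$$\sum_ib_i\le C\sum_iv_0(X_i)+O(n\log^3n)\le C_Mn^{6/5}.$$
Since $R_0$ is arbitrary, $\sum_ib_i=O_P(n^{6/5})$.

(c) *Lower bound.* We create a deficit of observations in $I$ by a change of measure of bounded cost. Let $\phi$ be a smooth function supported in $[-1,1]$ and equal to 1 on $[-1/2,1/2]$. Put $v_1(x)=An^{2/5}\phi(x/\tau)$ and $\zeta=\zeta_{v_1}$, so that $|\zeta|\le C_3An^{3/5}$.

Let $\tilde f$ equal $(K-2C_3An^{3/5})/n$ on $I$, and let it be a constant multiple of $f$ elsewhere, with $\int\tilde f=1$. Sample from $\tilde f$ and apply (a) with $\theta=1_I$. For large $n$, we have $R\le R_0$ with probability at least $3/4$, where $R_0$ does not depend on $A$. Write
$$K+\zeta+\xi=1_IN+\mu_1,\qquad\mu_1=K+\zeta-n\tilde f1_I-\Gamma.$$
For large $A$ and $n$, $\mu_1$ is nonnegative and is at most $CAn^{3/5}$ on $I$. Its mass is the integer $K-N(I)$.

Replace $\mu_1$ by unit atoms at its quantiles. Let $Q$ be the monic polynomial of degree $K$ that vanishes at these atoms and at the observations in $I$. The $k_h$-potential of its zeros is $c_0+v_1+\Psi+O(\log n)$ for some constant $c_0$. Hence, at every observation,
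$$\log|Q(z_j)|\le c_0+2R_0n^{2/5}.$$

The artificial zeros in $I$ number $O(An^{2/5})$ and are at least $cn^{-3/5}/A$ apart. Discard the observations within $\delta/3$ of one of them. At least $cn^{4/5}$ observations remain in $[-\tau/2,\tau/2]$. At each of them, by (A.10),
$$\log|Q'(z_i)|\ge c_0+(A-2R_0)n^{2/5}.$$
By (A.1), the event $\sum_ib_i\ge c(A-5R_0)n^{6/5}$ has probability at least $1/2$ under $\tilde f$ for large $n$.

Finally, $\int(\tilde f-f)^2/f\le C_A/n$. The likelihood ratio of the two sample laws thus has bounded second moment. By the Cauchy-Schwarz inequality, the same event has probability bounded away from zero under $f$. As $A$ is arbitrary, the proof is complete. ∎

**Proof of Theorem 3.2(iii).** For a fixed $\sigma$ with $0\le\sigma\le f$, use the weights $\omega_j=\sigma(X_j)/f(X_j)$ in Lemma A.1. Since $k$ belongs to every $L^q$, Rosenthal's inequality given $X_i$ and the Borel-Cantelli lemma show that, almost surely,
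$$\sum_j\omega_j=n\int\sigma+o(n),\qquad\max_i|v(X_i)-n\,k*\sigma(X_i)|=o(n).\tag{A.11}$$

Take $\sigma=\sigma_\beta$. Almost surely, $\omega_j<1$ implies $u_\beta(X_j)=0$. For each $\varepsilon>0$, Lemma A.1 then gives, uniformly in $i$,
$$b_i(K)\le nu_\beta(X_i)+o(n)\quad\text{if }K\le(\beta-\varepsilon)n,$$
$$b_i(K)\ge nu_\beta(X_i)-o(n)\quad\text{if }K\ge(\beta+\varepsilon)n.$$
The first inequality holds for all $K<n$ when $\beta=1$, and the second does when $\beta=0$. A finite grid of values of $\beta$ and the continuity in Lemma 2.1 prove the first assertion. The second follows from Theorem 3.1, (2.2) and the law of large numbers on the compact family $\{u_\beta\}$. ∎

**Proof of Theorem 3.3.** For $K=n-1$, the set $E$ in the proof of Theorem 3.1 is the whole sample. Put $U_j=\sum_{i\ne j}k(X_j-X_i)$. By (A.3), almost surely,
$$Z_n(n-1)=\frac1n\sum_jU_j-\min_jU_j+O(\log n).$$
As $\int k=0$, the sum $\sum_jU_j$ is a martingale in $n$ with variance $O(n^2)$. Doob's inequality on dyadic blocks shows that it is $o(n^{3/2})$ almost surely.

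By Komlós, Major and Tusnády (1975), the sample can be coupled with independent Brownian bridges $B_i$ so that, almost surely,
$$\sup_{0\le s\le1}\Big|N[0,2\pi s]-ns-\sum_{i\le n}B_i(s)\Big|=O(\log^2n).$$
Let $Y_n(x)=\sum_{i\le n}\int_0^1k(x-2\pi s)\,dB_i(s)$. The summands are independent stationary Gaussian processes, whose covariance at lag $2\pi s$ is
$$\sum_{m\ge1}\frac{\cos2\pi ms}{2m^2}=\pi^2\Big(\frac1{12}-\frac s2+\frac{s^2}2\Big),\qquad0\le s\le1.$$
This is the covariance of $\pi(B-\int_0^1B)$ for a Brownian bridge $B$.

Take $t=n^{-10}$. The kernel $k_t$ has total variation $O(\log n)$, so integration by parts gives, uniformly in $j$,
$$U_j=k_t*(N-n)(X_j)+O(\log n)=\Pi_t*Y_n(X_j)+O(\log^3n).$$
By Fernique's theorem, the $1/3$-Hölder norm of $Y_n$ is $O(\sqrt n\log n)$ almost surely. The largest gap in the sample is eventually less than $n^{-1/2}$. Consequently,
$$Z_n(n-1)=\max_x(-Y_n(x))+o(\sqrt n)\quad\text{almost surely.}$$

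The maximum has the law of $\pi\sqrt n\int_0^1(B-\min B)$. By Vervaat (1979), a bridge shifted cyclically to its minimum is a standard excursion. This proves the limit law.

The Gaussian law of the iterated logarithm in $C(\mathbb T)$ (Ledoux and Talagrand (1991), Chapter 8) gives
$$\limsup_n\frac{\|Y_n\|_\infty}{\sqrt{2n\log\log n}}=\sup_x\big(\operatorname{Var}Y_1(x)\big)^{1/2}=\frac\pi{\sqrt{12}}.$$
The scalar law for $-Y_n(0)$ gives the matching lower bound for the maximum of $-Y_n$. ∎

**Proof of Theorem 4.1.** By Proposition 2.1 and $c_n=o(n)$, almost surely $\hat K\ge K_0$ eventually.

(i) If $\hat K=K>K_0$, then
$$K\Lambda_n^*\ge\Lambda_n(K)-\Lambda_n(K_0)>c_n(K-K_0)\ge c_nK/(K_0+1).$$
Theorem 3.2(i) gives the rate and both sufficiency statements. If $c_n$ is bounded along a subsequence, the chi-square limit shows that $K_0+1$ beats $K_0$ with probability bounded away from zero along it.

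(ii) Suppose $c_n/n^{1/5}\to\infty$. Degrees in $(K_0,an/2]$ are excluded as in (i). For larger degrees, the gain is $O_P(n^{6/5})$ and the additional penalty is at least a constant times $c_nn$.

Conversely, suppose $c_n\le Cn^{1/5}$ along a subsequence. Since $\Lambda_n(K_0)=O_P(1)$, Theorem 3.2(ii) with $t=C+1$ shows that $\lfloor an\rfloor$ beats $K_0$ with probability bounded away from zero.

(iii) The penalty is $o(n^2)$ uniformly in $K$, so $\Phi(\hat K/n)\ge\Phi(\alpha)-o(1)$. The function $\Phi$ is continuous and vanishes on $[0,a]$, while $\Phi(\alpha)>0$. Hence $\liminf\hat K/n>\beta$ almost surely for some nonrandom $\beta>a$. ∎

**Proof of Theorem 4.2.** Here $\Lambda_n=nZ_n$, and $\hat K=0$ exactly when $nZ_n(K)\le c_nK$ for all $K<n$. For this it is necessary that $Z_n(n-1)\le c_n$. For any $\varepsilon\in(0,1)$, it is sufficient that
$$Z_n(n-1)\le(1-\varepsilon)c_n\qquad\text{and}\qquad\max_{1\le K\le(1-\varepsilon)n}\Lambda_n(K)/K\le c_n.$$
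When $c_n\ge\log n$, the last condition holds eventually almost surely, by Theorem 3.2(i). All assertions now follow from Theorem 3.3, the stated properties of $\mathcal A$, and the monotonicity of the event $\{\hat K=0\}$ in $c_n$. ∎

**Proof of Theorem 4.3.** For sufficiency, fix $f$ and $\beta<a$. Degrees above $\beta n$ eventually lose to degree zero, since $nZ_n(n-1)=O(n^2)$. The other degrees are handled as in Theorem 4.1(i), because $w(K)-w(K_0)\ge w(1)(K-K_0)$ for $K>K_0$.

For necessity, the chi-square limit forces $c_n\to\infty$. If $c_n\ge\varepsilon n$ along a subsequence, consistency fails at any $f$ of degree one with $\int f\log f<\varepsilon w(1)$. For the third condition, it suffices to show that, for fixed $\beta$, $\Phi(\beta)$ is unbounded over densities of finite degree.

Let $I$ be an arc of small length $\varepsilon$. By uniform approximation of log-densities, there is an $f$ of finite degree with $f\le1$ outside $I$ and $\beta/4\le\int_{I^c}f\le\beta/2$. Let $\sigma$ equal $f$ outside $I$ and a constant multiple of $f$ on $I$, with $\int\sigma=3\beta/4$.

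Weights below one occur only in $I$, where $k*\sigma\le(\beta/4)\log\varepsilon+\log2$. At distance at least $\beta/10$ from $I$ we have $k*\sigma\ge-C_\beta$, and this region has probability at least $\beta/5$. By (A.11), Lemma A.1(b) and Theorem 3.2(iii),
$$\Phi(\beta)\ge\frac\beta5\Big(\frac\beta4\log\frac1\varepsilon-C_\beta-\log2\Big).$$
Let $\varepsilon\to0$. ∎

**Proof of Theorem 4.4.** Let $\alpha<a$ and let $K'$ attain the minimum in the statement. Choose a density $f'$ in model $K'$ with $\|\log(f/f')\|_\infty\le2e_{K'}$. Put
$$S=\log(\hat f_{\hat K}/f'),\qquad d^2=\int(e^{S/2}-1)^2f'.$$
The definition of $\hat K$ gives $\sum_iS(X_i)\ge c_n(\hat K-K')$. Moreover,
$$\int(e^{S/2}-1)f\le-d^2/2+Ce_{K'}d\le-d^2/4+Ce_{K'}^2.$$
Using $S/2$ in the definition of $\Lambda_n$, we obtain
$$\tfrac12c_n(\hat K-K')+\tfrac14nd^2-Cne_{K'}^2\le\Lambda_n(\max(\hat K,K')).$$
By Theorem 3.2(i), the right side is at most $c_n(\hat K+K')/2$ with probability tending to one. Thus $d^2\le C(e_{K'}^2+c_nK'/n)$, and the triangle inequality gives the stated bound. It tends to zero because $e_K\to0$ and $c_n=o(n)$.

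Now let $\alpha>a$ and take $\beta$ from the proof of Theorem 4.1(iii). Let $P$ be the polynomial of Lemma A.1(b) for the weights $\sigma_\beta/f$. Its degree is $\beta n+o(n)$, which is eventually at most $\hat K$. So (2.1) gives $\int|P|^2\hat f_{\hat K}\le1$.

A fourth moment bound shows that $\int|v/n-k*\sigma_\beta|\to0$ almost surely. Hence $\log|P|\ge nu_\beta-o(n)$ outside a set of measure $o(1)$. Remove that set from $\{u_\beta>\frac12\max u_\beta\}$. On what remains, the mass of $\hat f_{\hat K}$ tends to zero, while the mass of $f$ stays bounded away from zero. ∎
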